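# The Round Complexity of Locally Private Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local edge differential privacy, each vertex of a graph knows only its own edges and may publish only differentially private messages about them. We determine how many rounds of such messages are needed to detect the two communities of a stochastic block model. Let $n$ be the number of vertices, $d$ the average degree and $\tau>1$ the Kesten–Stigum signal-to-noise ratio. For a constant privacy budget and $\log^8 n\le d\le n^{1-\Omega(1)}$, the answer is $(1+o(1))\log(n/d)/\log\tau$, rounded up.

In particular, when the two edge probabilities have a fixed ratio, $r$ rounds suffice above degree $n^{1/(r+1)}$ and fail below it, up to polylogarithmic factors. The lower bound allows messages of any length, vertices that speak in every round, and edges that are known to both endpoints. The matching protocol is a noisy Chebyshev iteration on nearly $d$ vectors at once. Both results extend to graphs with labeled edges.

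## 1 Introduction

### 1.1 Motivation

Many networks are stored only at their vertices. A phone holds its owner's contacts, and there may be no party that is trusted with the whole contact graph. Local edge differential privacy [9, 16, 24] models this situation. Each vertex publishes randomized messages whose law changes little when one of its edges changes.

The standard way to find communities in this model is to flip every entry of the adjacency matrix at random and cluster the result. This takes one round, but it makes a sparse graph dense. Hehir, Slavković and Niu [14] prove that it is consistent when the degree is much larger than $\sqrt n$. For sparser graphs their guarantee needs a growing privacy budget. The interactive power iteration of Suppakitpaisarn and Mukherjee [27] also assumes degrees of order at least $\sqrt n$.

This leaves two questions. Is degree $\sqrt n$ necessary for every one-round mechanism? And how much sparser can the graph be for each additional round? Rounds are costly, since each one requires the participants to be contacted again.

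### 1.2 Limited-Interaction Regime

We fix the privacy budget and limit the number of rounds. Message length and computation are unrestricted, and a vertex may reuse its edges in every round.

Lower bounds for local privacy usually rely on the users having independent data. In an undirected graph this fails, because each edge belongs to two users. A protocol can exploit the overlap: a vertex can hide in its message a signal that its neighbors know where to look for. A converse must therefore control what the vertices learn as well as what the public learns.

### 1.3 Main Results

Consider two communities with edge probability $a/n$ inside and $b/n$ across. Then $d=(a+b)/2$ and $\tau\approx(a-b)^2/(2(a+b))$. We show that the power of $r$ rounds is governed by $d\tau^r/n$.

(1) For every fixed $\gamma>0$, recovery is possible in $r$ rounds once $d\,(\tau/(1+\gamma))^r\ge n\log^{10}n$. This holds for all degrees $d\ge\log^8 n$ and for $\tau$ arbitrarily close to the non-private threshold $1$.

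(2) Every $r$-round protocol reveals at most $O(r^3)\,d\,((1+\lambda)\tau)^r/n$ nats about the community of any given vertex, where $\lambda=|a-b|/(a+b)$.

(3) Hence the number of rounds needed is asymptotic to $\log(n/d)/\log\tau$. If $a/b\ne1$ is fixed, the critical degree is $n^{1/2}$ for one round, $n^{1/3}$ for two rounds, and $n^{1/(r+1)}$ for $r$ rounds.

### 1.4 Related Work

Without privacy, weak recovery in the sparse two-community model is possible exactly when $\tau>1$ [21, 22, 23]. The labeled model and its parameter $\tau$ come from [15]. Our protocol weights the labels by the function that Lelarge, Massoulié and Xu [20] showed to maximize the signal-to-noise ratio.

Private recovery with a trusted curator is studied in [7, 8, 25]. In the local model, the closest results are [14, 27] and the minimax analysis of edge flipping in [6]. We know of no earlier lower bound on the number of rounds for this problem beyond the non-interactive case. For triangle counting, Eden et al. [10] separate non-interactive from interactive protocols. For independent users, separations by number of rounds are known for specially constructed tasks such as masked parity and pointer chasing [17, 18].

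Our protocol combines the noisy power method [13] with momentum [28]. Its purely private version uses a formula modeled on the extension lemma of [3]. The converse borrows the clone decomposition of Feldman, McMillan and Talwar [11], a two-party divergence inequality of Hadar, Liu, Polyanskiy and Shayevitz [12], and the conditioning used in direct-sum arguments [4]. The new step is an induction that removes one vertex and one round at a time, and so handles shared edges. Simchowitz, El Alaoui and Recht [26] prove a related geometric limit on the growth of information for matrix–vector queries to a Gaussian matrix.

### 1.5 Outline

Section 2 defines the model and the protocols. Section 3 states the theorems, and Section 4 proves them. Section 5 lists what remains open. Three lemmas are proved in the appendices.

## 2 Model and Notation

Fix an integer $q\ge1$. The types $\sigma_v\in\{\pm1\}$, $v\in[n]$, are independent and uniform. Given $\sigma$, each pair of vertices independently receives a value $A_{uv}=A_{vu}\in\{0,\dots,q\}$ with
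$$\mathbb P(A_{uv}=\ell\mid\sigma)=p_\ell\,(1+w_\ell\,\sigma_u\sigma_v).$$
The value $0$ means no edge, and the other values are edge labels. Here $(p_\ell)$ is a probability vector, $|w_\ell|\le1$ and $\sum_\ell p_\ell w_\ell=0$. These parameters are known and may depend on $n$. Put
$$d=n(1-p_0),\qquad \tau=n\sum_{\ell=0}^q p_\ell w_\ell^2,\qquad \lambda=\max_\ell|w_\ell|.$$

We assume throughout that $d\le n/2$, and that $p_\ell\ge c_0d/n$ for all $\ell\ge1$ and a constant $c_0>0$. Since $|w_0|\le\frac{d}{n-d}\max_{\ell\ge1}|w_\ell|$, it follows that
$$c_0\lambda^2d\le\tau\le2\lambda^2d. \tag{1}$$
The ordinary block model is the case $q=1$. There $w_1=\frac{a-b}{a+b}$ and $\tau=\frac{(a-b)^2}{2(a+b)(1-d/n)}$.

Vertex $v$ holds its *list* $A_v=(A_{vu})_{u\ne v}$. In each round of a *protocol*, all vertices simultaneously broadcast one message. The message of $v$ may depend on $A_v$, on its private coins, on public coins and on all earlier messages. The *transcript* $\Pi$ consists of the messages and the public coins. An *environment* for $v$ is any rule, possibly randomized, that produces the other messages of each round from the earlier rounds.

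**Definition 1.** A protocol is *$(\varepsilon,\delta)$-private* if
$$\mathbb P(\Pi\in E\mid v\text{ holds }x)\le e^\varepsilon\,\mathbb P(\Pi\in E\mid v\text{ holds }x')+\delta$$
for every vertex $v$, value of the public coins, environment for $v$ and event $E$, and all lists $x,x'$ that differ in one entry.

Thus $\varepsilon$ is the total budget of a vertex over all rounds.

**Definition 2.** The *overlap* of $\hat\sigma\in\{\pm1\}^n$ is $|\langle\hat\sigma,\sigma\rangle|/n$. A protocol achieves *weak recovery* if some estimator computed from $\Pi$ a.a.s. has overlap at least a positive constant.

**Notation.** The abbreviation a.a.s. means with probability tending to one. We write $\|\cdot\|$ for the Euclidean and operator norms, $I$ for mutual information and $D$ for relative entropy. Logarithms are natural. The vector $\sigma_{-u}$ is $\sigma$ without coordinate $u$. The constant $C$ may change from line to line and depends only on $q$, $c_0$ and, in the positive result, $\varepsilon$ and $\gamma$.

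In the converse we write probabilities of messages as point masses. There are finitely many lists, so the possible laws of a message given the past have a common dominating measure, and the same formulas hold for densities.

## 3 Main Theorems

### 3.1 Noisy Chebyshev Iteration

Define the weighted matrix $M$ by $M_{uv}=w_{A_{uv}}/\sqrt\tau$ for $u\neq v$ and $M_{vv}=\sqrt\tau/n$. Vertex $v$ knows row $v$ of $M$, and $\mathbb E[M\mid\sigma]=\sqrt\tau\,\sigma\sigma^\top/n$. Given $\gamma>0$, set
$$\theta=(1+\gamma)^{1/3},\qquad k=\lceil d/\log^8n\rceil,\qquad L=4\big(1-(1+\gamma)^{-2}\big)^{-1/2}.$$
Let $G_0,G_1,\dots$ be independent $n\times k$ standard Gaussian matrices. The matrix $G_0$ is public. For $t\geq1$, row $v$ of $G_t$ is drawn privately by $v$. The protocol runs for at most $r$ rounds, as follows.

1. Set $H_{-1}=0$ and $H_0=G_0$.
2. In round $t$, abort if a row of $H_{t-1}$ has squared norm above $k\log^3n$. Otherwise each vertex broadcasts its row of $\theta^{-1}MH_{t-1}+G_t$, and everyone computes
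$$H_t=\theta^{-1}MH_{t-1}-\theta^{-2}H_{t-2}+G_t. \tag{2}$$
3. Stop as soon as $\|H_t\|^2\ge n\log n$, and let $\hat\xi$ be a top left singular vector of $H_t$. Output $\hat\sigma_v=\operatorname{sign}(\sqrt n\,\hat\xi_v+LU_v)$, where the $U_v$ are independent and uniform on $[-1,1]$.

**Theorem 1.** *Fix $\varepsilon,\gamma>0$. Suppose that $\tau\ge(1+\gamma)^2$ and $d\ge\log^8n$. Let $r$ be the least integer with*
$$d\Big(\frac{\tau}{1+\gamma}\Big)^r\ge n\log^{10}n. \tag{3}$$

*(i) The protocol above runs in polynomial time and achieves weak recovery within $r$ rounds. It is $(\varepsilon,n^{-\log n})$-private for large $n$.*

*(ii) There is also an $(\varepsilon,0)$-private protocol that achieves weak recovery within $r$ rounds.*

*If $\tau\to\infty$, then in both cases $\operatorname{sign}(\hat\xi)$ a.a.s. has overlap $1-o(1)$.*

Each column starts with squared correlation about $1/n$ with $\sigma$, and each round multiplies this by nearly $\tau$. A vertex can release nearly $d$ columns before the privacy noise exceeds the noise already in the graph. Pooling the columns gives the factor $d$ in (3).

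### 3.2 Converse Result

**Theorem 2.** *Let $\tau\ge1$, $r\ge1$, $\varepsilon\ge0$ and $\delta\le n^{-3}$. For every $(\varepsilon,\delta)$-private protocol with $r$ rounds and every vertex $u$,*
$$I(\sigma_u;\Pi\mid\sigma_{-u})\le B:=Cr^3e^{2\varepsilon}\,\frac dn\,\big((1+\lambda)\tau\big)^r,$$
*where $C$ depends only on $q$. Every estimator computed from $\Pi$ has expected squared overlap at most $1/n+\sqrt{2B}$.*

For $r=1$ and constant $\varepsilon$, the bound is $O(\lambda^2d^2/n)$. So no one-round mechanism avoids the $\sqrt n$ barrier of edge flipping. For bounded $d$, the theorem shows that $\Omega(\log n)$ rounds are necessary even when $\varepsilon=\frac13\log n$.

The proof has three parts. First, we let a random set of non-neighbors of $u$ act as if they were neighbors, which barely changes the law of the transcript. Second, once the true and pretended neighbors are revealed as a single set, the protocol becomes a conversation between $u$ and a party that does not know the edges of $u$. Third, we bound what this conversation reveals about $\sigma_u$ by about $\tau$ times what $r-1$ rounds reveal about one other vertex, plus a term of order $\tau d/n$.

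### 3.3 Number of Rounds

**Corollary 1.** *Fix $\varepsilon>0$ and $c\in(0,1)$. Suppose that $0\le\delta\le n^{-3}$, $\tau\ge1+c$ and $\log^8n\le d\le n^{1-c}$. Let*
$$r^*=\frac{\log(n/d)}{\log\tau}.$$
*If $r\ge(1+c)r^*$, some $(\varepsilon,\delta)$-private protocol with $r$ rounds achieves weak recovery. If $r\le(1-c)r^*$, then for every such protocol the overlap of every estimator tends to zero in probability.*

*Proof.* Take $1+\gamma=(1+c)^{c/3}$. If $r\ge(1+c)r^*$, then
$$(\tau/(1+\gamma))^r\ge\tau^{(1-c/3)r}\ge(n/d)^{1+c/3}.$$
So (3) holds, and Theorem 1(ii) applies.

For the converse, note that $\log(1+\lambda)=o(\log\tau)$. Indeed, $\lambda\to0$ by (1) when $\tau\le\sqrt d$, and $\log\tau\to\infty$ otherwise. If $r\le(1-c)r^*$, then $r=O(\log n)$ and $B=O(\log^3n)\,(d/n)^{c-o(1)}\to0$. ∎

If $\lambda$ is a positive constant and $d=n^\alpha$ with $0<\alpha<1$, then $r^*\to1/\alpha-1$. Hence $r$ rounds suffice when $\alpha>1/(r+1)$ and fail when $\alpha<1/(r+1)$.

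## 4 Proofs

### 4.1 Proof of Theorem 1

We may assume $\varepsilon\le1$. Since $\tau/(1+\gamma)\ge1+\gamma$, we have $r\le C\log n$. The following two lemmas are proved in Appendices A and B.

**Lemma 1.** *Under the assumptions of Theorem 1, a.a.s. the largest eigenvalue of $M$ is $\mu=(1+o(1))(\sqrt\tau+1/\sqrt\tau)$, and all other eigenvalues have modulus at most $2+o(1)$. The unit eigenvector $\xi$ for $\mu$ satisfies*
$$\langle\xi,\sigma\rangle^2/n=1-1/\tau+o(1),\qquad \|\xi\|_\infty\le C\sqrt{(\log n)/n}.$$

**Lemma 2.** *Let $F$ map lists to $\mathbb R^k$, and let $0<\kappa\le1$. Write $\varphi$ for the standard Gaussian density on $\mathbb R^k$ and $m(x,x')$ for Hamming distance. Consider the mechanism that, on input $x$, samples $y$ with density proportional to*
$$g_x(y)=\max_{x'}\,e^{-\kappa m(x,x')}\varphi(y-F(x')).$$
*This mechanism is $(2\kappa,0)$-private. Suppose also that $\|F(x)-F(x')\|\le n^2$ for all $x,x'$, and that*
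$$\|F(x)-F(x')\|^2\le\frac{\kappa^2m(x,x')}{64\log n}\quad\text{whenever}\quad m(x,x')\le m_0:=\frac{8k\log n}{\kappa}. \tag{4}$$
*Then, for large $n$ and every $x$, its output is within total variation distance $2n^{-5}$ of $\mathcal N(F(x),\mathrm{Id})$.*

We first analyze the recursion (2) for all $t\le r$, ignoring the abort and stopping rules. Condition on a graph that satisfies Lemma 1.

*The iterates.* Define polynomials by $R_{-1}=0$, $R_0=1$ and $R_l(x)=xR_{l-1}(x)-R_{l-2}(x)$. Then
$$R_l(z+z^{-1})=\sum_{i=0}^lz^{l-2i},\qquad H_t=\sum_{l=0}^t\theta^{-l}R_l(M)G_{t-l}.$$
So the columns of $H_t$ are independent centered Gaussian vectors with covariance $\sum_{l\le t}\theta^{-2l}R_l(M)^2$.

Write $H_t=\xi h_t^\top+E_t$, where $h_t=H_t^\top\xi$. Every eigenvalue $x\neq\mu$ has $|x|\le\theta^{1/2}+\theta^{-1/2}$, and hence $|R_l(x)|\le(l+1)\theta^{l/2}$. The covariance of a column of $E_t$ therefore has norm at most $\sum_l(l+1)^2\theta^{-l}\le C$. The usual norm bound for Gaussian matrices gives, a.a.s.,
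$$\|E_t\|\le C\sqrt n\qquad\text{for all }t\le r. \tag{5}$$

*Recovery.* Write $\mu=z+z^{-1}$ with $z>1$. Then $z^2=(1+o(1))\tau$, so $z^2/\theta^2\ge\tau/(1+\gamma)$ for large $n$. Since $R_r(\mu)\ge z^r$, the $k$ coordinates of $h_r$ are independent Gaussians of variance at least $(\tau/(1+\gamma))^r$.

A $\chi^2_k$ variable exceeds $k/\log n$ a.a.s., uniformly in $k\geq1$. By (3), a.a.s. $\|H_r\|^2\ge\|h_r\|^2\ge n\log n$. The stopping rule is thus met at some time $T\le r$.

By (5), the component of $\hat\xi$ orthogonal to $\xi$ has norm at most $\|E_T\|/\|H_T\|=o(1)$. Hence $\langle\hat\xi,\sigma\rangle^2/n=1-1/\tau+o(1)$.

Put $y=\sqrt n\,\hat\xi$, with its sign chosen so that $\langle y,\sigma\rangle\ge2n/L$. Clipping the entries of $y$ to $[-L,L]$ changes this inner product by at most $\|y\|^2/L=n/L$. The conditional mean of $\hat\sigma$ is the clipped vector divided by $L$. By Hoeffding's inequality, the overlap is a.a.s. at least $L^{-2}-o(1)$. If $\tau\to\infty$, then $\|y-\sigma\|^2=o(n)$, so $\operatorname{sign}(y)$ makes $o(n)$ errors.

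*Sensitivity.* We claim that a.a.s., for all $t<T$, all $m\ge1$ and all $c\in[-1,1]^n$ with at most $m$ nonzero entries,
$$\|H_t^\top c\|^2\le C(mk+m^2\log^2n). \tag{6}$$
By convexity it suffices to treat the at most $(2n)^m$ vectors with exactly $m$ nonzero entries, each equal to $\pm1$.

For such a vector, $\|E_t^\top c\|^2$ is stochastically dominated by $Cm\chi_k^2$. Apply the tail bound $\mathbb P(\chi_k^2>2k+3s)\le e^{-s}$ with $s=3m\log n$. A union bound over $c$, $m$ and $t\le r$ gives $\|E_t^\top c\|^2\le Cm(k+m\log n)$.

For $t<T$ we also have $\|h_t\|^2<n\log n$. Lemma 1 then gives $|\langle\xi,c\rangle|\,\|h_t\|\le Cm\log n$, which proves (6). The case $m=1$ shows that a.a.s. the protocol does not abort.

*Privacy in (i).* Let $F(x)$ be the row of $\theta^{-1}MH_{t-1}$ that a vertex computes from the list $x$. By (1), changing one entry of $x$ changes one entry of its row of $M$ by at most $C/\sqrt d$. Because of the abort rule, the squared sensitivity of $F$ is at most $Ck\log^3n/d\le C\log^{-5}n$ in every environment.

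We use the following fact from [5]. An adaptive sequence of unit-variance Gaussian mechanisms whose squared sensitivity bounds sum to $2s$ is $(s+2\sqrt{s\log(1/\delta)},\delta)$-private. Here $s\le C\log^{-4}n$ and $\log(1/\delta)=\log^2n$, so the first parameter is $o(1)$. This proves (i).

*Proof of (ii).* Replace each Gaussian message by the mechanism of Lemma 2, with $\kappa=\varepsilon/(2r)$. By composition, the protocol is $(\varepsilon,0)$-private.

Suppose that $H_{t-1}$ satisfies (6). Then $\|F(x)-F(x')\|\le n^2$ for all $x,x'$. If $m=m(x,x')\le m_0$, then
$$\|F(x)-F(x')\|^2\le\frac{Cm}{d}\,(k+m_0\log^2n)\le\frac{Cm}{\kappa\log^5n}.$$
Since $\kappa\ge1/(C\log n)$, condition (4) holds for large $n$. As long as (6) holds, each message can therefore be coupled to its Gaussian version with failure probability at most $2n^{-5}$. There are at most $nr$ messages, so the two transcripts agree a.a.s. ∎

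### 4.2 Proof of Theorem 2

Put $p=d/n$ and $\rho^2=\tau/n$. By (1) and $\tau\ge1$, we have $1/n\le\rho^2\le2p$.

Fix the public coins and the list of a vertex. Its behavior is then described by its *strategy* $K$. For a partial transcript $\pi_t$ of $t$ rounds, $K(\pi_t)$ is the product of the conditional probabilities of that vertex's messages in $\pi_t$. Given the graph, the probability of a transcript is the product of the strategies of all vertices.

A nonnegative function $K$ is a strategy exactly when three conditions hold:

- $K(\emptyset)=1$.
- $K(\pi_t)$ does not depend on the other vertices' round-$t$ messages.
- Summing $K(\pi_t)$ over the vertex's own round-$t$ message gives $K(\pi_{t-1})$.

In particular, an affine combination of strategies is a strategy whenever it is nonnegative. The next lemma, proved in Appendix C, is an interactive form of the decomposition in [11].

**Lemma 3.** *Let $K_0,\dots,K_q$ be strategies for at most $r$ rounds. Suppose that in every environment their transcript laws satisfy $\mathbb P_\ell(E)\le e^{\varepsilon'}\mathbb P_0(E)+\delta'$ for all $\ell$ and $E$. Let $0<\eta\le1/(8qr^2e^{\varepsilon'})$. Then there is a strategy $K_*$ with*
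$$\big(1-\tfrac1{2r}\big)K_0\le K_*\le\big(1-\tfrac1{2r}\big)^{-1}K_0 \tag{7}$$
*such that, in every environment, the transcript laws of $K_0$ and $(1-q\eta)K_*+\eta\sum_{\ell\ge1}K_\ell$ are within total variation distance $2\delta'$.*

We also need an estimate for a single pair of vertices.

**Lemma 4.** *Let $Q$ be a law of $(X,Y,W)$ under which $X$ is a uniform sign, $Y\sim(p_\ell)$ is independent of $X$, and $X,Y$ are conditionally independent given $W$. Suppose that, for some $\Lambda\ge1$ and all $\ell$ and $E$,*
$$Q(W\in E\mid Y=\ell)\le\Lambda\,Q(W\in E\mid Y=0)+\delta'. \tag{8}$$
*Fix a sign $s$, and let $P$ have density $1+sXw_Y$ with respect to $Q$. Then*
$$I_P(X;Y)-I_P(X;Y\mid W)\le(1+\lambda)\rho^2\max_\ell I_Q(X;W\mid Y=\ell)+8\Lambda p\rho^2+\delta'.$$

*Proof.* Write $D_{XW}$ for $D(P_{XW}\|Q_{XW})$, and likewise for the other marginals. We have $I_P(X;Y)=D_{XYW}$. Conditional independence under $Q$ gives
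$$I_P(X;Y\mid W)=D_{XYW}+D_W-D_{XW}-D_{YW}.$$
So it suffices to bound $D_{XW}+D_{YW}$.

Let $\alpha=\mathbb E_Q[X\mid W]$ and $\beta=\mathbb E_Q[w_Y\mid W]$. With respect to $Q$, the density of $P_{YW}$ is $1+s\alpha w_Y$, and that of $P_{XW}$ is $1+s\beta X$.

For $|z|\le1$, the power series gives $(1+z)\log(1+z)-z\le(1+|z|)z^2/2$. Therefore
$$D_{YW}\le\frac{1+\lambda}2\sum_\ell p_\ell w_\ell^2\,\mathbb E_Q[\alpha^2\mid Y=\ell].$$
By Pinsker's inequality, $\mathbb E_Q[\alpha^2\mid Y=\ell]\le2I_Q(X;W\mid Y=\ell)$. This gives the first term of the bound.

Let $\bar w=\sum_\ell p_\ell|w_\ell|\leq 1$. By Cauchy–Schwarz, $\bar w\le2\sum_{\ell\ge1}p_\ell|w_\ell|\le2\sqrt{p\rho^2}$. We have $|\beta|\le1$, $\mathbb E_Q|\beta|\le\bar w$ and $p_0\ge1/2$. So (8) gives $\mathbb E_Q[|\beta|\mid Y=\ell]\le2\Lambda\bar w+\delta'$ for every $\ell$. Bounding relative entropy by the $\chi^2$-divergence, we get
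$$D_{XW}\le\mathbb E_Q\beta^2=\mathbb E_Q[w_Y\beta]\le\bar w\,(2\Lambda\bar w+\delta')\le8\Lambda p\rho^2+\delta'.\qquad∎$$

**The induction.** For $0\le i\le r$, define $\varepsilon_i$ and $\delta_i$ by
$$e^{\varepsilon_i}=e^\varepsilon\big(1-\tfrac1{2r}\big)^{-2i}\le4e^\varepsilon,\qquad \delta_i=\delta\big(1-\tfrac1{2r}\big)^{-i}\le2\delta.$$
An *instance of level $i$* consists of:

- The model of Section 2, with the same $p_\ell$ and $w_\ell$, on at most $n$ vertices.
- Public side information $S=(S_v)$. Each $S_v$ is drawn from $\sigma_v$ through its own independent channel, and $I(\sigma_v;S_v)\le i\rho^2$.
- A protocol with $r-i$ rounds that may depend on $S$ and is $(\varepsilon_i,\delta_i)$-private for each value of $S$.

Let $f_i$ be the supremum of $I(\sigma_u;S,\Pi\mid\sigma_{-u})$ over all instances of level $i$ and all their vertices $u$. Clearly $f_r\le r\rho^2$. We will show that for $i<r$,
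$$f_i\le(1+\lambda)\tau f_{i+1}+Cr^2e^{2\varepsilon}\tau p. \tag{9}$$

Fix an instance of level $i$ and a vertex $u$, and let $t=r-i$. The public coins are independent of $(\sigma,A,S)$, so we may fix their value. For $j\ne u$, write $X_j=\sigma_j$ and $Y_j=A_{uj}$. Let $A'$ be the graph without $u$. Set
$$\eta=\frac1{32qr^2e^\varepsilon},\qquad \Lambda=\frac{4e^\varepsilon}{\eta}=128\,q\,r^2e^{2\varepsilon}.$$

**Step 1: pretended neighbors.** For $j\neq u$, let $K_{j,x,\ell}$ be the strategy of $j$ when $A'_j=x$ and $Y_j=\ell$. For each $j$, each $x$ and each value of $S$, apply Lemma 3 to obtain $K_{j,x,*}$.

Independently for each $j$, define $Z_j$ as follows. If $Y_j\ne0$, then $Z_j=Y_j$. If $Y_j=0$, then $Z_j$ equals each $\ell\ge1$ with probability $\eta$, and equals $*$ otherwise.

In the *modified run*, each $j\ne u$ plays $K_{j,A'_j,Z_j}$, and $u$ plays as before. For every fixed $z$, the family $x\mapsto K_{j,x,z}$ is $(\varepsilon_{i+1},\delta_{i+1})$-private. This is immediate for $z\ne*$, and follows from (7) for $z=*$.

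Let $\Pi^*$ be the transcript of the modified run. Condition on $(\sigma,A,S)$ and replace the strategies one vertex at a time. By Lemma 3, we can couple the two runs so that they differ with probability at most $2n\delta_i\le4n^{-2}$.

Let $J$ be the indicator that they differ. Revealing $J$ changes a conditional entropy of $\sigma_u$ by at most the entropy of $J$. The event $J=1$ contributes at most $\mathbb P(J=1)\log2$ to such an entropy. Both quantities are $O(1/n)$, so
$$I(\sigma_u;S,\Pi\mid X)\le I(\sigma_u;S,\Pi^*\mid X)+C/n. \tag{10}$$

**Step 2: two parties.** Let $\Gamma$ consist of $S_{-u}$, $Z$, the first $t-1$ rounds of $\Pi^*$, and the round-$t$ message of $u$.

Given $(X,S_u,\Gamma)$, the joint law of the remaining variables splits into two factors. One involves $(\sigma_u,Y)$. The other involves $A'$ and the other round-$t$ messages. Those messages therefore carry no further information about $\sigma_u$, and
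$$I(\sigma_u;S,\Pi^*\mid X)\le I(\sigma_u;S_u,\Gamma\mid X)\le i\rho^2+I(\sigma_u;\Gamma\mid X,S_u). \tag{11}$$

Fix a value of $S_u$ and a value $\sigma_u=s$, and call the resulting law $P$. Under $P$ the pairs $(X_j,Y_j)$ are independent, with $P(X_j=x,Y_j=\ell)=\frac12p_\ell(1+sxw_\ell)$. The channel from $(X,Y)$ to $\Gamma$ does not depend on $s$ and has the form
$$P(\Gamma=g\mid X=x,Y=y)=\Phi(g,x)\,\Psi(g,y). \tag{12}$$
Here $\Psi$ is the probability of $Z$ given $y$, times the strategy of $u$. The factor $\Phi$ is the probability of $S_{-u}$ given $x$, times the product of the other strategies averaged over $A'$ given $x$.

Let $\bar P$ use the same channel, but with $X$ and $Y$ independent and with their marginals unchanged. Then $\bar P$ does not depend on $s$. So $I(\sigma_u;\Gamma\mid X,S_u)$ is at most the average over $(\sigma_u,S_u)$ of $D(P_{X\Gamma}\|\bar P_{X\Gamma})$.

We bound this divergence as in [12]. By (12), $\bar P_{Y\mid X\Gamma}$ depends only on $\Gamma$. The chain rule gives
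$$I_P(X;Y)=D(P_{XY\Gamma}\|\bar P_{XY\Gamma})\ge D(P_{X\Gamma}\|\bar P_{X\Gamma})+I_P(X;Y\mid\Gamma).$$
Put $W_j=(\Gamma,X_{<j},Y_{>j})$. By the chain rule again,
$$I_P(X;Y\mid\Gamma)=\sum_jI_P(X_j;Y\mid\Gamma,X_{<j})\ge\sum_jI_P(X_j;Y_j\mid W_j).$$
Since the pairs are independent under $P$, we conclude that
$$D(P_{X\Gamma}\|\bar P_{X\Gamma})\le\sum_{j\ne u}\big[I_P(X_j;Y_j)-I_P(X_j;Y_j\mid W_j)\big]. \tag{13}$$

**Step 3: the hypotheses of Lemma 4.** Let $Q_j$ be the same experiment as $P$, except that $Y_j\sim(p_\ell)$ is drawn independently of $X_j$. Then $P$ has density $1+sX_jw_{Y_j}$ with respect to $Q_j$.

Given $(X_{<j},Y_{>j})$, the vectors $X_{>j}$ and $Y_{<j}$ are independent. Averaging (12) over them preserves its product form. So $X_j$ and $Y_j$ are conditionally independent given $W_j$ under $Q_j$.

To check (8), condition on $X,Y_{-j},Z_{-j},S$ and $A'$. Under $Q_j$ these are independent of $(Y_j,Z_j)$. Let $\ell\ge1$. Once $Z_j=\ell$ is also fixed, the vertices other than $u$ form an environment for $u$ that does not depend on $Y_j$. The privacy of $u$ gives
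$$\begin{aligned}Q_j(W_j\in E\mid Y_j=\ell)&\le e^{\varepsilon_i}Q_j(W_j\in E\mid Y_j=0,Z_j=\ell)+\delta_i\\&\le\Lambda\,Q_j(W_j\in E\mid Y_j=0)+2\delta.\end{aligned}$$
Thus Lemma 4 applies to each term of (13), with $\delta'=2\delta$.

**Step 4: one round fewer.** We claim that for every $\ell$,
$$I_{Q_j}(X_j;W_j\mid Y_j=\ell)\le f_{i+1}. \tag{14}$$
Under $Q_j$, given $Y_j=\ell$, the pair $(X,A')$ follows the block model on the vertices other than $u$. Give each such vertex $v$ the side information $S'_v=(S_v,Y_v,Z_v)$. These variables come from independent channels.

For $v\neq j$, the variables $S_v$ and $Y_v$ are independent given $X_v$, and $Z_v$ is generated from $Y_v$. Bounding $I(X_v;Y_v)$ by the $\chi^2$-divergence, we get
$$I(X_v;S'_v)\le I(X_v;S_v)+I(X_v;Y_v)\le(i+1)\rho^2.$$
For $v=j$, the pair $(Y_j,Z_j)$ adds no information about $X_j$.

The list $Y$ of $u$ is now public. All messages of $u$ can therefore be computed from $S'$, the earlier messages and fresh public coins. By Step 1, the first $t-1$ rounds of the other vertices form an $(\varepsilon_{i+1},\delta_{i+1})$-private protocol on $A'$ for each value of $S'$.

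We have built an instance of level $i+1$. The variable $W_j$ is a function of its side information, its transcript and $X_{-j}$. Since $X_j$ is independent of $X_{-j}$, this proves (14).

**Step 5: conclusion.** Combining (10), (11), (13), (14) and Lemma 4 gives
$$f_i\le i\rho^2+\frac Cn+n\big[(1+\lambda)\rho^2f_{i+1}+8\Lambda p\rho^2+2\delta\big].$$
This implies (9), because $n\rho^2=\tau\ge1$, $\delta\le n^{-3}$ and $1/n\le\rho^2\le2p$. Iterating (9) from $f_r\le2rp$ gives $f_0\le B$.

Finally, let $\hat\sigma$ be computed from $\Pi$. For $u\ne v$, Pinsker's inequality gives
$$\mathbb E[\sigma_u\sigma_v\hat\sigma_u\hat\sigma_v]\le\mathbb E\big|\mathbb E[\sigma_u\mid\Pi,\sigma_{-u}]\big|\le\sqrt{2B}.$$
Summing over $u$ and $v$ bounds the expected squared overlap. ∎

## 5 Conclusion

Under local edge privacy, the first round can reveal about $\tau d/n$ nats per vertex, and each later round can multiply this by about $\tau$ and no more. This determines the round complexity of weak recovery to first order, down to the Kesten–Stigum threshold.

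Several questions remain. We have not optimized the logarithmic factors, and for $d<\log^8n$ we prove only the converse. Our polynomial-time protocol has $\delta=n^{-\log n}$, and we do not know an efficient implementation of the purely private one. It would also be useful to treat more than two communities and budgets $\varepsilon$ that tend to zero.

## References

[1] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

[2] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

[3] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.

[4] M. Braverman, A. Rao. Information equals amortized communication. *FOCS*, 2011.

[5] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

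[6] A. Chakraborty, S. Chatterjee, S. Nandy. PriME: Privacy-aware membership profile estimation in networks. arXiv preprint, 2024.

[7] H. Chen, V. Cohen-Addad, T. d'Orsi, A. Epasto, J. Imola, D. Steurer, S. Tiegel. Private estimation algorithms for stochastic block models and mixture models. arXiv:2301.04822, 2023.

[8] V. Cohen-Addad, A. Epasto, H. Kaplan, H. Komlós, S. Lattanzi. An efficient private algorithm for community detection. arXiv:2606.14540, 2026.

[9] L. Dhulipala, Q. C. Liu, S. Raskhodnikova, J. Shi, J. Shun, S. Yu. Differential privacy from locally adjustable graph algorithms. *FOCS*, 2022.

[10] T. Eden, Q. C. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. *ICALP*, 2023.

[11] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. *FOCS*, 2021.

[12] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

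[13] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NIPS*, 2014.

[14] J. Hehir, A. Slavković, X. Niu. Consistent spectral clustering of network block models under local differential privacy. arXiv:2105.12615, 2021.

[15] S. Heimlicher, M. Lelarge, L. Massoulié. Community detection in the labelled stochastic block model. arXiv preprint, 2012.

[16] J. Imola, T. Murakami, K. Chaudhuri. Locally differentially private analysis of graph statistics. *USENIX Security*, 2021.

[17] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

[18] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[19] R. Latała, R. van Handel, P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 2018.

[20] M. Lelarge, L. Massoulié, J. Xu. Reconstruction in the labeled stochastic block model. arXiv:1502.03365, 2015.

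[21] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[22] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[23] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

[24] Z. Qin, T. Yu, Y. Yang, I. Khalil, X. Xiao, K. Ren. Generating synthetic decentralized social graphs with local differential privacy. *CCS*, 2017.

[25] M. Seif, D. Nguyen, A. Vullikanti, R. Tandon. Differentially private community detection for stochastic block models. *ICML*, 2022.

[26] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[27] V. Suppakitpaisarn, S. Mukherjee. Locally differentially private graph clustering via the power iteration method. arXiv preprint, 2025.

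[28] P. Xu, B. He, C. De Sa, I. Mitliagkas, C. Ré. Accelerated stochastic power iteration. *AISTATS*, 2018.

## Appendix A. Proof of Lemma 1

We use the standard analysis of a rank-one perturbation [2] and a leave-one-out argument as in [1].

Condition on $\sigma$ with $|\sum_v\sigma_v|\le n^{2/3}$, which holds a.a.s. Put $\bar\sigma=\sigma/\sqrt n$ and write $M=\sqrt\tau\,\bar\sigma\bar\sigma^\top+N$. The symmetric matrix $N$ has zero diagonal and independent centered entries above it. They satisfy
$$|N_{uv}|\le C/\sqrt d,\qquad \operatorname{Var}N_{uv}=\frac{1+\lambda'\sigma_u\sigma_v-\tau/n}{n},$$
where $\lambda'=\frac n\tau\sum_\ell p_\ell w_\ell^3\in[-\lambda,\lambda]$. The variances in each row thus sum to at most $1+o(1)$.

By [19, Section 4], a symmetric matrix with independent centered entries bounded by $o(1/\sqrt{\log n})$ and row variance sums at most $1+o(1)$ a.a.s. has norm at most $2+o(1)$. So $\|N\|\le2+o(1)$. By interlacing, all eigenvalues of $M$ except the largest lie in $[-\|N\|,\|N\|]$.

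*The outlier.* By passing to subsequences, assume that $\tau$ converges in $(1,\infty]$. If $\tau\to\infty$, then $\mu=\sqrt\tau+O(1)$. The identity $\mu=\sqrt\tau\langle\xi,\bar\sigma\rangle^2+\xi^\top N\xi$ then gives $\langle\xi,\bar\sigma\rangle^2\to1$.

Suppose now that $\tau$ is bounded. Then $\lambda\to0$ by (1), and all variances are $(1+o(1))/n$. For fixed $l$, expand $\bar\sigma^\top N^l\bar\sigma$ as a sum over walks. Only walks that use each of their edges at least twice have nonzero mean.

Such walks with $v$ vertices and $e$ distinct edges contribute $O(n^{v-1-e}d^{\,e-l/2})$ in total. This vanishes unless the walk traverses each edge of a tree exactly twice. Those walks are closed, and they give the $l$th moment of the semicircle law. The variance involves only pairs of walks that share an edge. Their union is connected, so the same count bounds the variance by $O(1/n)$.

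Together with the norm bound, this gives
$$\bar\sigma^\top(z-N)^{-1}\bar\sigma\to g(z):=\tfrac12\big(z-\sqrt{z^2-4}\big)$$
in probability, locally uniformly on $z>2$. The same holds for the derivatives.

An eigenvalue of $M$ above $\|N\|$ is a root of $\sqrt\tau\,\bar\sigma^\top(z-N)^{-1}\bar\sigma=1$, with eigenvector proportional to $(z-N)^{-1}\bar\sigma$. Hence $\mu=\sqrt\tau+1/\sqrt\tau+o(1)$, and
$$\langle\xi,\bar\sigma\rangle^2=-g(\mu)^2/g'(\mu)+o(1)=1-1/\tau+o(1).$$

*Delocalization.* For a constant $c=c(\gamma)>0$, a.a.s. $\|N\|\le2+c$ and $2+2c\le\mu\le n$. For $z\in[2+2c,n]$, let $y=y(z)=z(z-N)^{-1}\sigma$.

Fix a vertex $j$. Let $N'$ be $N$ without row and column $j$, and let $\nu$ be column $j$ without its diagonal entry. Put $y'=z(z-N')^{-1}\sigma_{-j}$, or $y'=0$ if $\|N'\|>2+c$. Block inversion gives
$$y_j=[(z-N)^{-1}]_{jj}\,\big(z\sigma_j+\langle\nu,y'\rangle\big),\qquad y_{-j}=y'+y_j(z-N')^{-1}\nu.$$
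Thus $|y_j|\le C(1+|\langle\nu,y'\rangle|)$ and $\|y'\|_\infty\le C\|y\|_\infty$. Also $\|y'\|\le C\sqrt n$.

The vectors $\nu$ and $y'$ are independent. By Bernstein's inequality, with probability at least $1-n^{-4}$,
$$|\langle\nu,y'\rangle|\le C\sqrt{\frac{\log n}n}\,\|y'\|+C\,\frac{\log n}{\sqrt d}\,\|y'\|_\infty.$$
Take a union bound over $j$ and over a grid of values of $z$ with spacing $1/n$. Since $\log n/\sqrt d\to0$, we get $\|y(z)\|_\infty\le C\sqrt{\log n}$ on the grid.

The map $z\mapsto y(z)$ is $C\sqrt n$-Lipschitz, so the bound also holds at $z=\mu$. Finally, $\xi=\pm y(\mu)/\|y(\mu)\|$ and $\|y(\mu)\|\ge\sqrt n/2$. ∎

## Appendix B. Proof of Lemma 2

If $m(x,x'')=1$, the triangle inequality gives $e^{-\kappa}g_{x''}\le g_x\le e^\kappa g_{x''}$. The normalizing constants satisfy the same bounds. So the mechanism is $(2\kappa,0)$-private.

Write $\varphi_x=\varphi(\cdot-F(x))$. Since $g_x\ge\varphi_x$, the total variation distance in the statement is at most $\int(g_x-\varphi_x)$.

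Consider $x'$ at distance $m\in[1,m_0]$ from $x$, and let $\Delta=\|F(x)-F(x')\|$. Under $\varphi_{x'}$, the variable $\log(\varphi_{x'}/\varphi_x)$ has law $\mathcal N(\Delta^2/2,\Delta^2)$. Condition (4) implies $\Delta^2\le\kappa m$ and
$$\int(e^{-\kappa m}\varphi_{x'}-\varphi_x)_+\le\mathbb P\big(\mathcal N(\Delta^2/2,\Delta^2)>\kappa m\big)\le e^{-\kappa^2m^2/(8\Delta^2)}\le n^{-8m}.$$
There are at most $(qn)^m$ lists at distance $m$. So the lists within distance $m_0$ contribute at most $n^{-5}$ in total.

All points $F(x')$ lie in the cube of half-width $n^2$ centered at $F(x)$. The pointwise maximum of the standard Gaussian densities centered in this cube has integral $(1+2n^2/\sqrt{2\pi})^k\le n^{3k}$. So the lists at distance above $m_0$ contribute at most $e^{-\kappa m_0}n^{3k}\le n^{-5}$. ∎

## Appendix C. Proof of Lemma 3

Fix $\ell\ge1$. Call a partial transcript *bad* if $K_\ell>2e^{\varepsilon'}K_0$ on it. Fix an environment, and let $E$ be the event that some prefix of the transcript is bad. Summing over the first bad prefix gives $\mathbb P_0(E)\le\mathbb P_\ell(E)/(2e^{\varepsilon'})$. The hypothesis then yields $\mathbb P_\ell(E)\le\mathbb P_\ell(E)/2+\delta'$, so $\mathbb P_\ell(E)\le2\delta'$.

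Define a strategy $\widetilde K_\ell$ that follows $K_\ell$ until the sampled message would create a bad prefix. This test involves only that message and the earlier rounds. The strategy then discards the message and follows the conditional laws of $K_0$, starting with the current round. In every environment, the transcript laws of $\widetilde K_\ell$ and $K_\ell$ are within total variation distance $2\delta'$.

Split according to the number $s$ of rounds completed before the switch, taking $s=t$ if there is no switch. Omitting terms with $K_\ell(\pi_s)=0$, we get
$$\widetilde K_\ell(\pi_t)\le\sum_{s=0}^t\mathbf 1\{\pi_s\text{ is not bad}\}\,K_\ell(\pi_s)\,\frac{K_0(\pi_t)}{K_0(\pi_s)}\le2(r+1)e^{\varepsilon'}K_0(\pi_t).$$
By the choice of $\eta$, we have $\eta\sum_{\ell\ge1}\widetilde K_\ell\le K_0/(2r)$ and $q\eta\le1/(2r)$. Hence
$$K_*=\frac{K_0-\eta\sum_{\ell\ge1}\widetilde K_\ell}{1-q\eta}$$
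is nonnegative, is a strategy, and satisfies (7).

We now have the exact mixture $K_0=(1-q\eta)K_*+\eta\sum_{\ell\ge1}\widetilde K_\ell$. Replacing each $\widetilde K_\ell$ by $K_\ell$ changes its transcript law by at most $2\delta'$ in total variation. ∎
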